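\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbf{A}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Linearity as a Constraint Qualification in Continuous-Time Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Finite linear programs need no constraint qualification, while continuous-time ones usually do. We determine all systems of linear equations that keep the finite-dimensional behavior under arbitrary pointwise bounds. For bounded costs, multipliers of size proportional to the cost always exist if, and only if, the equations are equivalent to finitely many nested layers of conditional moment constraints satisfying a determinant condition. The same systems are characterized by Hoffman's error bound in $L^1$ and by a uniform Gordan alternative. For costs in $L^q$, $1<q<\infty$, solvability of the dual problems alone forces the equations to be pointwise in time, after a change of variables.
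\end{abstract}

\section{Introduction}

The subject of this paper is the linear optimization problem
$$
\begin{array}{ll}
\mbox{minimize} & \langle c,z\rangle=\displaystyle\int_S c(t)z(t)\,d\mu(t) \\
\mbox{subject to} & z-z^0\in V,\\
& \ell(t)\le z(t)\le u(t) ~ \mbox{a.e. in} ~ S,
\end{array}
\eqno{\mathrm{(P)}}
$$
where $S$ is a standard Borel space with a finite nonatomic measure $\mu$, the functions $c,z^0,\ell,u$ are essentially bounded, and $V$ is an arbitrary closed subspace of $L^1$. For $S=[0,T]\times\{1,\dots,n\}$, the unknown is a vector function of time. Using slack variables, (P) covers pointwise constraints $A(t)z(t)\le b(t)$, constraints with Volterra terms or delays, isoperimetric constraints and prescribed marginals. Finiteness of the bounds is no restriction for optimality conditions, since inactive bounds can be placed around any bounded solution.

Such problems go back to Bellman \cite{Bellman}. Levinson \cite{Levinson} obtained duality under sign conditions on the coefficients. Reiland \cite{Reiland} showed that, in continuous time, linear constraints may fail to produce multipliers. Much later work rested on Zalmai's version \cite{Zalmai} of Gordan's theorem, which turned out to be false; see \cite{AZM}. For pointwise constraints, de Oliveira \cite{Oliveira} recovered Karush-Kuhn-Tucker conditions and duality from determinant conditions on the nearly active rows of $A(t)$. Asymptotic conditions for nonlinear pointwise constraints are studied in \cite{MMO}.

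These results start from a given form of the constraints and add hypotheses. We ask for which $V$ no further hypothesis is needed. In finite dimensions, every optimal solution has a multiplier whose norm is at most $\kappa\|c\|$, with $\kappa$ depending only on $V$. Our main result, Theorem \ref{main}, says that (P) has this property exactly when $V$ is the solution set of finitely many equations
\begin{equation}\label{nested}
\mathbb{E}[\,a_jz\mid \pi_j\,]=0,\qquad j=1,\dots,d,
\end{equation}
in which each map $\pi_{j+1}$ refines $\pi_j$, and the nonzero minors of bounded order of the associated matrix stay away from zero. One may think of a budget for the whole horizon, then budgets for separate periods, then balance equations at each instant. Nothing is assumed about $V$: the hierarchy, its finite depth and the determinant condition are all forced by the multipliers. The theorem also identifies the subspaces for which Hoffman's error bound holds in $L^1$, and those for which Gordan's theorem holds with a uniform margin.

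We complete the classification for the other Lebesgue norms. When costs and multipliers lie in $L^q$, $1<q<\infty$, only pointwise systems, the form studied in \cite{Oliveira}, remain (Theorem \ref{Lp}). In that case no bound on the multipliers has to be assumed. In the supremum norm, Hoffman's bound characterizes spaces of multistage policies (Theorem \ref{sup}).

Let us describe the closest earlier work. Hoffman's bound \cite{Hoffman} was extended to finitely many inequalities in Banach spaces by Ioffe \cite{Ioffe}. For matrices, its relation to circuits is surveyed in \cite{ENV}. Bria\'nski, Kouteck\'y, Kr\'al', Pek\'arkov\'a and Schr\"oder \cite[Theorem 5]{BKKPS} proved that a rational matrix whose circuits have bounded $\ell^1$-norm is row-equivalent to one of bounded dual tree-depth. This is the finite counterpart of the form (\ref{nested}). In sequence spaces, Casazza's description of Riesz frames \cite{Casazza}, related to weighted projections in \cite{ACRS}, is a precursor of Theorem \ref{Lp}. On a nonatomic space, $V$ has no nonzero element of finite support, so these arguments have no circuits to start from. We produce circuits by adapting de Branges' proof of the Stone-Weierstrass theorem \cite{deBranges}. We then organize them measurably by means of a lemma of Seymour \cite{DOO}.

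The scope should be kept in mind. We require multipliers for all lower and upper bounds, so systems outside our classes may still behave well for special sign patterns, as in \cite{Levinson}. Also, for bounded costs, the estimate $\kappa\|c\|$ is part of the property that we classify. Example \ref{nonuniform} shows that it does not follow from mere existence.

Section \ref{prelim} contains definitions and technical lemmas. The main theorem is proved in Section \ref{optim}, and the duality results in Section \ref{duality}. The last section has concluding remarks.

\section{Preliminaries}\label{prelim}

Let $1\le p<\infty$ and let $q$ be the conjugate exponent. We allow $V$ to be a closed subspace of $L^p$ and $c\in L^q$; the setting of the introduction is $p=1$. The functions $z^0,\ell,u$ are always in $L^\infty$. We write
$$
W=V^\perp\subset L^q,\qquad \Omega=(z^0+V)\cap[\ell,u].
$$
The order interval $[\ell,u]$ is weakly compact, so (P) has an optimal solution whenever $\Omega\ne\emptyset$. Relations between elements of $L^p$ hold almost everywhere. We put $\clip x=\max\{-1,\min\{x,1\}\}$.

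A \emph{multiplier} at $\bar z\in\Omega$ is a function $w\in W$ such that
\begin{equation}\label{KKT}
c-w\ge0 ~\mbox{on}~ \{\bar z<u\},\qquad c-w\le 0 ~\mbox{on}~ \{\bar z>\ell\}.
\end{equation}
If $V$ is the kernel of an operator $\mathcal A$ with closed range, then $w=\mathcal A^*y$ for some $y$, and (\ref{KKT}) is the usual Karush-Kuhn-Tucker system.

\begin{definition}
We consider the following properties of $V$, each required for all data $c,z^0,\ell,u$. The constants $\kappa\ge1$ depend only on $V$.
\begin{description}
\item[(LCQ)] Every optimal solution of (P) has a multiplier.
\item[(ULCQ)] Every optimal solution of (P) has a multiplier with $\|w\|_q\le\kappa\|c\|_q$.
\item[(HB)] If $\Omega\neq\emptyset$, then $\dist_p(z,\Omega)\le\kappa\dist_p(z,[\ell,u])$ for all $z\in z^0+V$.
\end{description}
\end{definition}

\begin{definition}
A \emph{nested system} of depth $d$ consists of bounded Borel functions $a_1,\dots,a_d$ and Borel maps $\pi_1,\dots,\pi_d:S\to[0,1]$ such that $\pi_{j+1}(s)=\pi_{j+1}(t)$ implies $\pi_j(s)=\pi_j(t)$. Its solutions are the $z\in L^1$ satisfying (\ref{nested}), that is,
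$$
\int_{\pi_j^{-1}(D)}a_jz\,d\mu=0\quad\mbox{for all $j$ and all Borel $D\subset[0,1]$}.
$$
Its \emph{matrix} $\A$ has a row for each pair $(j,\xi)$, $\xi\in[0,1]$, and a column for each $t\in S$. The entry is $a_j(t)$ if $\pi_j(t)=\xi$, and $0$ otherwise. The system is \emph{regular} if there is $\delta>0$ such that, after a null set of columns is deleted, every nonzero minor of order at most $2^d$ has absolute value at least $\delta$. Its \emph{range} is the space of functions
$$
\A^\top y=\sum_{j=1}^d a_j\,(y_j\circ\pi_j),\qquad y_1,\dots,y_d ~\mbox{bounded and Borel}.
$$
\end{definition}

For $\bar z\in\Omega$ and $w\in W$, define
$$
\Delta(\bar z,w)=\max_{z\in[\ell,u]}\langle c-w,\bar z-z\rangle=\int_S\big[(\bar z-\ell)(c-w)^++(u-\bar z)(c-w)^-\big]d\mu .
$$
Thus $w$ is a multiplier exactly when $\Delta(\bar z,w)=0$. The next two lemmas are standard convex analysis.

\begin{lemma}\label{gap}
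A point $\bar z\in\Omega$ is optimal if, and only if, $\inf_{w\in W}\Delta(\bar z,w)=0$.
\end{lemma}

\begin{proof}
Since $[\ell,u]$ is convex and weakly compact, the minimax theorem allows us to exchange the infimum and the maximum. The result is $\max_{z\in\Omega}\langle c,\bar z-z\rangle$.
\end{proof}

\begin{lemma}\label{HB}
Properties (ULCQ) and (HB) are equivalent.
\end{lemma}

\begin{proof}
Assume (ULCQ), and let $z\in(z^0+V)\setminus\Omega$. By separation, there are a cost $c$ of norm one and a corresponding optimal $\bar z$ with $\dist_p(z,\Omega)=\langle c,\bar z-z\rangle$. Take a multiplier with $\|w\|_q\le\kappa$. For every $\hat z\in[\ell,u]$,
$$
\langle c,\bar z-z\rangle=\langle c-w,\bar z-z\rangle\le\langle c-w,\hat z-z\rangle\le(1+\kappa)\|\hat z-z\|_p .
$$
Conversely, under (HB) an optimal $\bar z$ minimizes the continuous convex function $\langle c,z\rangle+\kappa\|c\|_q\dist_p(z,[\ell,u])$ on $z^0+V$. Hence $w=c+\kappa\|c\|_q\,\xi\in W$ for some $\xi$ normal to $[\ell,u]$ at $\bar z$ with $\|\xi\|_q\le1$. This $w$ is a multiplier of norm at most $(1+\kappa)\|c\|_q$.
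\end{proof}

\begin{lemma}\label{closure}
Assume (LCQ). Let $c\in L^q$, let $P,N\subset S$ be measurable, and let $w_k\in W$ satisfy $\liminf w_k\ge c$ on $P$ and $\limsup w_k\le c$ on $N$. Then some $w\in W$ satisfies $w\ge c$ on $P$ and $w\le c$ on $N$.
\end{lemma}

\begin{proof}
The functions $e_k=(c-w_k)^+1_P+(c-w_k)^-1_N$ tend to $0$ almost everywhere, so $\rho=(1+\sup_ke_k)^{-1}>0$. Take $z^0=0$, $\ell=-\rho1_P$ and $u=\rho1_N$. Then $\Delta(0,w_k)=\int\rho e_k\,d\mu\to0$. Thus $0$ is optimal, and any multiplier at $0$ has the required properties.
\end{proof}

Recall that an \emph{elementary vector} of a subspace of $\R^n$ is a nonzero vector of minimal support. Every vector $\gamma$ of the subspace is a sum of elementary vectors that \emph{conform} to $\gamma$, meaning that each of their nonzero entries has the sign of the corresponding entry of $\gamma$ \cite[Lemma 2.1]{ENV}. The finite part of the next proof is a proximity argument of the kind found in \cite{ENV}; for the bound $2^d$, compare \cite{KKLM}.

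\begin{lemma}\label{trunc}
For each regular nested system there is $\kappa$ with the following property. For every bounded Borel $y$ there is a Borel $y'$ such that $|y'_j|\le\kappa$ for all $j$, and $\A^\top y'$ lies between $\clip(\A^\top y)$ and $\A^\top y$ almost everywhere. Moreover, the range of the system is weak$^*$ closed in $L^\infty$.
\end{lemma}

\begin{proof}
Let $S_0$ be a conull Borel set of columns on which the condition on minors holds. Let $M$ be the submatrix formed by finitely many columns $t\in S_0$ and all the rows $(j,\pi_j(t))$ belonging to them. Put $\hat M=[M~I]$. Every column of $\hat M$ is supported on a chain of rows $(1,\pi_1(t)),\dots,(d,\pi_d(t))$.

We claim that an elementary vector $\gamma$ of the kernel of any such matrix has at most $2^d$ nonzero entries. This is clear for $d=0$. For $d\ge1$, the matrix is block diagonal, with one block for each row of level $1$, and $\gamma$ lives in one block. Delete the level $1$ row of that block, and write $\gamma$ as a sum of conforming elementary kernel vectors of the remaining matrix. By induction, each has at most $2^{d-1}$ nonzero entries. The deleted row vanishes on one of them or takes opposite signs on two of them. So a positive combination of at most two is a nonzero kernel vector supported within the support of $\gamma$. The claim follows by minimality.

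By Cramer's rule, the nonzero entries of $\gamma$ are proportional to nonzero minors of $\hat M$ of order less than $2^d$. These are $\pm1$ or, up to sign, minors of $M$. Therefore
\begin{equation}\label{ratio}
\|\gamma\|_1\le\kappa|\gamma_e|\quad\mbox{whenever}~\gamma_e\ne0,
\end{equation}
with $\kappa\ge1$ independent of $M$.

Let $x=\hat M^\top y$, where $y$ is evaluated at the rows of $M$. Among the vectors of the row space of $\hat M$ lying between $\clip x$ and $x$, choose $x'$ of least $\ell^1$-norm. Put $J=\{i:|x'_i|>1\}$. No nonzero $h$ in the row space vanishes off $J$ and has $h_ix'_i\ge0$ on $J$, since $x'-\varepsilon h$ would be a better choice. By Stiemke's alternative, some $\gamma\in\ker\hat M$ has $\gamma_ix'_i>0$ on $J$. Given $e\in J$, replace $\gamma$ by a conforming elementary vector with $\gamma_e\ne0$. Then
$$
|\gamma_e||x'_e|\le\sum_{i\in J}\gamma_ix'_i=-\sum_{i\notin J}\gamma_ix'_i\le\|\gamma\|_1,
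$$
so $\|x'\|_\infty\le\kappa$ by (\ref{ratio}).

Let $I(t)$ be the closed interval between $\clip(\A^\top y)(t)$ and $(\A^\top y)(t)$. We have shown that every finite part of the system
\begin{equation}\label{system}
\sum_j a_j(t)\,\eta_{(j,\pi_j(t))}\in I(t),\quad t\in S_0,
\end{equation}
has a solution with all unknowns in $[-\kappa,\kappa]$. By Tychonoff's theorem, so does the whole system.

We make the solution measurable one level at a time. Suppose that Borel functions $y'_1,\dots,y'_{j-1}$ have been fixed and extend to a solution. The remaining unknowns split into independent groups, one for each value $\xi$ of $\pi_j$. Let $m(\xi)$ be the least value of $\eta_{(j,\xi)}$ in such a solution; all these minima are attained simultaneously. For $\alpha\ge-\kappa$, compactness shows that $m(\xi)>\alpha$ exactly when finitely many $t\in S_0\cap\pi_j^{-1}(\xi)$ give constraints incompatible with $\eta_{(j,\xi)}\le\alpha$. This is a Borel condition on the tuple, so $\{m>\alpha\}$ is analytic, hence universally measurable. Thus $m$ agrees with a Borel function $y'_j$ outside a Borel set with null preimage under $\pi_j$. Remove that preimage from $S_0$ and continue. After $d$ steps we have $y'$.

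Finally, if $\|\A^\top y\|_\infty\le1$, then $\A^\top y'=\A^\top y$. So the unit ball of the range is the intersection of the unit ball of $L^\infty$ with a weak$^*$ continuous image of the $\kappa$-ball of $\prod_jL^\infty(\mu\circ\pi_j^{-1})$. It is weak$^*$ compact, and the Krein-\v Smulian theorem applies.
\end{proof}

For the last lemma we need some matroid terminology \cite{Oxley}. Given $\phi:S\to\R^{\mathbb N}$, a subset of $S$ is \emph{independent} if the corresponding family of vectors is linearly independent. A \emph{circuit} is a minimal dependent set. Being equal or lying in a common circuit is an equivalence relation. Its classes are the \emph{components}, and the sum of their linear spans is direct. We use the following result of Seymour, published in \cite{DOO}.

\begin{quote}
\emph{If $C$ is a circuit of maximum size in a finite connected matroid $M$ with at least two elements, then every circuit of $M/C$ has fewer than $|C|$ elements.}
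\end{quote}

For vectors, $M/C$ is obtained by factoring out the span of $C$. The statement also holds for an infinite component with a largest circuit, because each finite subset of a component lies in a finite connected subset. Iterated contraction is known to bound the depth of a finite matroid \cite{DOO,DKO}. We need to carry it out measurably over a continuum of components.

\begin{lemma}\label{basis}
Let $\phi:S\to\R^{\mathbb N}$ be a Borel map whose circuits have at most $k$ elements, $k\ge1$, and put $d=1+k(k-1)/2$. There are a conull Borel set $S_0$ and Borel maps $b_1,\dots,b_d:S_0\to S\cup\{*\}$ such that, with $\phi(*)=0$:
\begin{enumerate}
\item[(i)] the set $B$ of all their values other than $*$ is independent;
\item[(ii)] $\phi(t)$ lies in the span of $\phi(b_1(t)),\dots,\phi(b_d(t))$;
\item[(iii)] if $b_i(s)=b_j(t)\ne*$, then $i=j$ and $b_l(s)=b_l(t)$ for all $l\le j$;
\item[(iv)] $b_j(t)$ is $*$ or lies in the component of $t$.
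\end{enumerate}
\end{lemma}

\begin{proof}
For $k=1$, take $b_1(t)=t$ if $\phi(t)\ne0$, and $b_1(t)=*$ otherwise. Let $k\ge2$.

Two circuits $C,C'$ of size $k$ lie in the same component if, and only if, their spans meet nontrivially. Indeed, spans in different components meet trivially. If $C,C'$ lay in one component and their spans met trivially, then $C'$ would remain a circuit after contracting $C$, contrary to Seymour's result.

Give $S$ a Polish topology with the same Borel sets in which $\phi$ is continuous \cite[13.11]{Kechris}. The set $\mathcal C\subset S^k$ of ordered circuits of size $k$ is the intersection of a closed and an open set, so it is Polish. Let $\Phi(t)$ consist of its members lying in the component of $t$. If $C\in\Phi(t)$, then
$$
\Phi(t)=\{C'\in\mathcal C:\operatorname{rank}\phi(C\cup C')<2k-2\},
$$
so $\Phi(t)$ is closed. For open $O$, the set $\{t:\Phi(t)\cap O\neq\emptyset\}$ is analytic and is a union of components. These are the hypotheses of the Kuratowski and Ryll-Nardzewski selection theorem, for the $\sigma$-algebra of $\mu$-measurable unions of components. We obtain a measurable selection $C(t)\in\Phi(t)$, necessarily constant on components. Where $\Phi(t)$ is empty, put $C(t)=(*,\dots,*)$.

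Restrict to a conull Borel set $S'$ on which $C(\cdot)$ is Borel, and let $b_1(t),\dots,b_{k-1}(t)$ be the first $k-1$ entries of $C(t)$. Let $P_t$ be a projection of $\R^{\mathbb N}$ whose kernel is the span of $\phi(C(t))$. Gaussian elimination on the first nonzero minor of order $k-1$ makes $P_t$ a Borel function of $C(t)$; for the tuple of stars take the identity. Let $\xi(t)\in[1,2]$ be an injective Borel code of $C(t)$, and set
$$
\phi'(t)=\big(\xi(t)^i\,P_t\phi(t)\big)_{i\ge0},\qquad t\in S'.
$$
By the Vandermonde determinant, each circuit of $\phi'$ lies in a level set of $\xi$. On such a set, either we have contracted a largest circuit of a single component, or we have changed nothing and there was no circuit of size $k$. Hence the circuits of $\phi'$ have at most $k-1$ elements and lie within components of $\phi$.

Let $b_k,\dots,b_d$ be the maps given by induction for $\phi'$. Property (iv) is then clear. It implies that $t$ and its points $b_j(t)\neq *$, $j\ge k$, have the same projection, which gives (ii). Within a component, the values of $b_k,\dots,b_d$ are independent modulo the span of the selected circuit. This gives (i), and shows that they differ from the values of $b_1,\dots,b_{k-1}$. Property (iii) follows by induction, since $C(\cdot)$ is constant on components.
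\end{proof}

\section{Optimality Conditions}\label{optim}

In this section $p=1$, so costs, feasible solutions and multipliers are all essentially bounded. We state the main theorem, isolate its central step as a proposition, and end with examples.

\begin{theorem}\label{main}
For a closed subspace $V\subset L^1$, the following are equivalent.
\begin{enumerate}
\item[(a)] $V$ satisfies (ULCQ).
\item[(b)] $V$ satisfies (HB).
\item[(c)] There is $\kappa\ge1$ such that, for each measurable $\sigma:S\to\{-1,0,1\}$, exactly one of the following holds:
\begin{enumerate}
\item[(I)] some nonzero $z\in V\cap L^\infty$ satisfies $z=\sigma|z|$;
\item[(II)] some $w\in W$ satisfies $\|w\|_\infty\le\kappa$ and $\sigma w\ge1$ on $\{\sigma\ne0\}$.
\end{enumerate}
\item[(d)] $V$ is the solution set of a regular nested system.
\end{enumerate}
If (a) or (c) holds with constant $\kappa$, the depth in (d) can be taken at most $1+\kappa(\kappa+1)/2$. Under (d), multipliers can be chosen as $w=\A^\top y$ with $|y_j|\le\kappa'\|c\|_\infty$, where $\kappa'$ depends only on the system.
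\end{theorem}

\begin{proposition}\label{structure}
Let $W\subset L^\infty$ be a weak$^*$ closed subspace and let $\kappa\ge1$. Suppose that for every $w\in W$ there is $w^*\in W$ with
\begin{equation}\label{margin}
|w^*|\le\kappa,\qquad w^*\sign w\ge1 ~\mbox{on}~\{w\ne0\}.
\end{equation}
Then $W$ is the range of a regular nested system of depth at most $1+\kappa(\kappa+1)/2$.
\end{proposition}

\begin{proof}
Since $L^1$ is separable, $W$ has a countable weak$^*$ dense subset. Choose bounded Borel representatives, and close this set under rational linear combinations and the operation $w\mapsto w^*$. Choose the representative of each $w^*$ so that (\ref{margin}) holds at every point. This gives a countable rational vector space $W_0$ of functions. Put $\phi(t)=(w(t))_{w\in W_0}$.

Let $C$ be a circuit of $\phi$, with nontrivial relation $\sum_{t\in C}\gamma_t\phi(t)=0$, and let $s\in C$. The restrictions of $W_0$ are dense in $\R^{C\setminus\{s\}}$, so some $w\in W_0$ has the signs of $\gamma$ there. Applying the relation to $w^*$ gives
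\begin{equation}\label{circuit}
\sum_{t\in C\setminus\{s\}}|\gamma_t|\le\kappa|\gamma_s|.
\end{equation}
Taking $|\gamma_s|$ least, we obtain $|C|\le\lfloor\kappa\rfloor+1$.

Apply Lemma \ref{basis}. For $t\in S_0$, let $\pi_j(t)\in(0,1]$ be an injective Borel code of $(b_1(t),\dots,b_j(t))$, and write
\begin{equation}\label{expand}
\phi(t)=\sum_{j=1}^da_j(t)\,\phi(b_j(t)),
\end{equation}
with $a_j(t)=0$ if $b_j(t)=*$. The coefficients are unique, hence Borel. Off $S_0$ put $a_j=\pi_j=0$. By (iii), apart from zero rows and columns, $\A$ is the matrix of coordinates of the vectors $\phi(t)$ in the independent family indexed by $B$.

By (\ref{circuit}), a nonzero coordinate of a vector $\phi(t)$ in \emph{any} independent family of vectors $\phi(s)$ has absolute value in $[\kappa^{-1},\kappa]$. In particular, the $a_j$ are bounded. A nonzero minor of order $r$ is, up to sign, the product of the pivots in $r$ successive basis exchanges, and each pivot is such a coordinate. So the minor has absolute value at least $\kappa^{-r}$. We have constructed a regular nested system. Its range $R$ contains $W_0$ by (\ref{expand}), and it is weak$^*$ closed by Lemma \ref{trunc}. Hence $W\subset R$.

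For the reverse inclusion, let $f=\A^\top y$. Since $B$ is independent, $f$ is annihilated by every finitely supported measure on $S_0$ that annihilates $W_0$. Let $v\in L^1$ annihilate $W$, with $\|v\|_1=1$. It suffices to show that $v\mu$ is an average of such measures. Then $\langle f,v\rangle=0$, and $f\in W$ because $W$ is weak$^*$ closed.

Fix a Borel injection $\iota:S\to[0,1]$. The map $t\mapsto(\iota(t),\phi(t))$ identifies $S$ with a Borel subset of a countable product $X$ of compact intervals. Each $w\in W_0$ extends to a coordinate function on $X$. The signed measures on $X$ of norm at most one that annihilate these functions form a metrizable weak$^*$ compact convex set. By Choquet's theorem \cite{Phelps},
$$
v\mu=\int\gamma\,dP(\gamma)
$$
for a probability $P$ on its extreme points. This identity extends from continuous to bounded Borel test functions by a monotone class argument. Testing with $1_{S_0}\sign v$ shows that $|\gamma|(S_0)=1$ for $P$-almost every $\gamma$.

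Fix such an extreme point, and put $h=d\gamma/d|\gamma|$. We follow de Branges \cite{deBranges}. Suppose that $g$ is bounded and $g\gamma$ annihilates $W_0$. After an affine change of $g$ we have $0<g<1$. Then $\gamma$ is a convex combination of the normalizations of $g\gamma$ and $(1-g)\gamma$, so $g$ is constant. By the Hahn-Banach theorem, $hW_0$ is dense among the functions of mean zero in $L^1(|\gamma|)$.

Let $E$ be a Borel set with $0<\eta=|\gamma|(E)<1$. Choose $w_k\in W_0$ with $hw_k\to\eta-1_E$ almost everywhere for $|\gamma|$. At almost every point outside $E$ we eventually have $hw_k^*\ge1$, while $hw_k^*\ge-\kappa$ on $S$. Fatou's lemma gives
$$
0=\liminf_k\int hw_k^*\,d|\gamma|\ge(1-\eta)-\kappa\eta .
$$
Thus every set of positive $|\gamma|$-measure has measure at least $1/(1+\kappa)$. So $\gamma$ is supported on a finite subset of $S_0$, as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
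Lemma \ref{HB} gives the equivalence of (a) and (b).

Assume (a). Alternatives (I) and (II) exclude each other, since together they give $0=\langle w,z\rangle\ge\|z\|_1$. If (I) fails, take $z^0=0$, $\ell=-\sigma^-$, $u=\sigma^+$ and $c=-\sigma$. Then $\Omega=\{0\}$, and the negative of a multiplier given by (a) satisfies (II). This proves (c), with the same $\kappa$.

Assume (c). For $w\in W$ and $\sigma=\sign w$, alternative (I) is impossible, so (\ref{margin}) holds. By Proposition \ref{structure}, $W$ is the range of a regular nested system. Its annihilator $V$ is the solution set of that system, which proves (d).

Assume (d). The range of the system is weak$^*$ closed and has annihilator $V$, so it equals $W$. Let $\bar z$ be optimal; by scaling, suppose $\|c\|_\infty=1$. By Lemma \ref{gap}, there are $w_k\in W$ with $\Delta(\bar z,w_k)\to0$. Lemma \ref{trunc} replaces $w_k$ by a function $\A^\top y^k$, with $|y^k_j|\le\kappa'$, lying between $\clip w_k$ and $w_k$. It then lies between $c$ and $w_k$, so $\Delta$ does not increase. Take a weak$^*$ cluster point $y$ of the $y^k$. Since $\Delta(\bar z,\cdot)$ is weak$^*$ lower semicontinuous, $\Delta(\bar z,\A^\top y)=0$. This proves (a) and the last assertion.
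\end{proof}

\begin{example}
Suppose that $n$ plants must meet a demand at every instant, and that each has a quota in every period $I$ of a countable partition of $[0,T]$:
$$
\sum_{i=1}^nz_i(t)=b(t)~\mbox{a.e.},\qquad \int_Iz_i(t)\,dt=b_{I,i}.
$$
The homogeneous equations form a nested system of depth $n+1$: the first $n$ maps record the period, and the last records $t$. Its matrix is the incidence matrix of a bipartite graph, so all minors are $0$ or $\pm1$. Hence bounded prices exist for all bounded costs and all feasible capacities $\ell,u$, with no Slater condition and no independence of the active constraints.
\end{example}

\begin{example}
Consider Bellman's constraints, with a slack $x$ and bounded measurable coefficients:
$$
A(t)z(t)-\int_0^tK(t,s)z(s)\,ds+x(t)=b(t).
$$
Here $W$ consists of the pairs $\big(A(s)^\top y(s)-\int_s^TK(t,s)^\top y(t)\,dt,\;y(s)\big)$, $y\in L^\infty$. Take $y=k1_{[\tau,\tau+1/k]}e_i$. For almost every $\tau$, these pairs converge almost everywhere to $(-1_{\{s<\tau\}}K(\tau,s)^\top e_i,\,0)$. Under (LCQ), Lemma \ref{closure} puts the limit in $W$, so it vanishes. Thus (LCQ) forces $K=0$ almost everywhere on $\{s<t\}$: when the slack may also be bounded above, every nonzero Volterra term requires a constraint qualification.
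\end{example}

\begin{example}\label{nonuniform}
Let $S=(0,1]$, let $a=1/k$ on $S_k=(\frac1{k+1},\frac1k]$, and let $V$ be given by $\int z=\int az=0$. Then $W=\{\alpha+\beta a\}$. For $\sigma=1_{S_k}-1_{S_{k+1}}$, alternative (I) fails, and (II) requires $\beta\ge2k(k+1)$. So (ULCQ) fails.

Nevertheless, (LCQ) holds. At an optimal solution, (\ref{KKT}) becomes
$$
\alpha+\beta/k\ge c_k~~(k\in P),\qquad \alpha+\beta/k\le c'_k~~(k\in N),
$$
with $P,N\subset\mathbb N$ and bounded right-hand sides. By Lemma \ref{gap}, each finite subsystem is solvable up to an arbitrarily small error, hence solvable. If $P$ or $N$ is empty, a constant is a multiplier. If an integer $k_0$ weakly separates $P$ from $N$, take $\alpha_0\pm r(a-1/k_0)$, where $\alpha_0$ satisfies the inequalities at $k_0$ and $r$ is large. Otherwise, at most four of the inequalities already define a bounded set of pairs $(\alpha,\beta)$, and compactness gives a solution.
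\end{example}

\section{Duality results}\label{duality}

The dual of (P) is the problem
$$
\begin{array}{ll}
\mbox{maximize} & G(w)=\langle w,z^0\rangle+\displaystyle\int_S\big[\ell\,(c-w)^+-u\,(c-w)^-\big]d\mu\\
\mbox{subject to} & w\in W.
\end{array}
\eqno{\mathrm{(D)}}
$$
For $\bar z\in\Omega$ we have $\langle c,\bar z\rangle-G(w)=\Delta(\bar z,w)$. By Lemma \ref{gap}, the two optimal values agree when (P) is feasible, and the optimal solutions of (D) are the multipliers. Thus (LCQ) says that (D) is solvable whenever (P) is feasible.

We first apply Theorem \ref{main} to the pair studied in \cite{Oliveira}, where all data and unknowns are essentially bounded on $[0,T]$:
\begin{align*}
&\mbox{minimize}~\textstyle\int_0^Tc^\top z\,dt\quad\mbox{subject to}~Az\le b; \tag{CLP}\\
&\mbox{maximize}~\textstyle\int_0^Tb^\top y\,dt\quad\mbox{subject to}~A^\top y=c,~y\le0. \tag{CDP}
\end{align*}

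\begin{corollary}
Suppose that the nonzero minors of $A(t)$ are essentially bounded away from zero. If one of (CLP) and (CDP) has an optimal solution, then so does the other, the optimal values agree, and complementary slackness holds.
\end{corollary}

\begin{proof}
The equations $Az+x=0$ form a nested system in which every $\pi_j$ records the time. Its matrix is block diagonal with blocks $[A(t)~I]$, so it is regular. Put inactive bounds around an optimal solution, keeping $x\ge0$. Theorem \ref{main} gives a bounded $y$ with $A^\top y=c$, $y\le0$ and $y^\top x=0$. The two objective values coincide, so $y$ is optimal by weak duality. The same argument, applied to the equations $A^\top y=0$, gives the other direction.
\end{proof}

This hypothesis concerns all rows, whereas those of \cite{Oliveira} for (CLP) concern the nearly active ones. In exchange, it puts no restriction on the rank of the active rows or on the shape of their cone, and it serves both problems.

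We now turn to $1<p<\infty$, where the pointwise form turns out to be necessary.

\begin{definition}
The subspace $V\subset L^p$ is \emph{regular pointwise} if the following holds. Up to a null set, $S$ is partitioned into finite sets $\{\tau_1(y),\dots,\tau_{n(y)}(y)\}$ of bounded size, indexed in a Borel way by $y$ in a Borel set $Y\subset S$. There are positive densities $\rho_i$ such that $\int_S f\,d\mu=\int_Y\sum_{i\le n(y)}\rho_i(y)f(\tau_i(y))\,d\mu(y)$ for $f\ge0$. In the variables $\tilde z_i=\rho_i^{1/p}\,(z\circ\tau_i)$,
$$
V=\{z\in L^p: A(y)\tilde z(y)=0~\mbox{a.e. in}~Y\},
$$
where $A$ is a bounded Borel matrix function whose nonzero minors are bounded away from zero.
\end{definition}

\begin{theorem}\label{Lp}
Let $1<p<\infty$ and let $V\subset L^p$ be a closed subspace. Each of (LCQ), (ULCQ) and (HB) holds if, and only if, $V$ is regular pointwise.
\end{theorem}

\begin{proof}
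Suppose that $V$ is regular pointwise. The map $z\mapsto\tilde z$ is an isometry, and it turns $\Omega$ into the set of measurable selections of a family of polyhedra. Their Hoffman constants are bounded in terms of the size, the entries and the nonzero minors of $A(y)$ \cite{Hoffman,ENV}. Taking the unique nearest point in the $\ell^p$-norm for each $y$ and integrating gives (HB). Lemma \ref{HB} gives (ULCQ), and hence (LCQ).

Now assume (LCQ). We prove the structure in five steps.

\smallskip
\emph{Step 1. If $w_0\in W$ vanishes on $Z$ and is nonzero on a non-null set $E$, then there is a non-null $F\subset E$ such that every $c\in L^q(F)$ is the restriction of an element of $W$ vanishing on $Z$.}

We may assume $w_0>0$ on $E$. Let $W_Z=\{w\in W:w=0~\mbox{on}~Z\}$. Lemma \ref{closure}, applied to $kw_0$, shows that every $c\in L^q(E)$ is majorized on $E$ by an element of $W_Z$. Hence the closed convex set
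$$
\Big\{f\in L^p(E): f\ge0,~\int_E(f-1)w\,d\mu=0~\mbox{for all}~w\in W_Z\Big\}
$$
is weakly bounded, and so weakly compact. Let $f$ be an extreme point and let $F=\{f>0\}$. Testing with $w_0$ shows that $F$ is non-null. As in Douglas \cite{Douglas}, $W_Z$ is dense in $L^1(f\mu)$, since an annihilating $g$ with $|g|\le1$ gives points $f(1\pm g)$ of the set. So each $c\in L^q(F)$ is an almost everywhere limit on $F$ of elements of $W_Z$. Apply Lemma \ref{closure} with $P=N=F\cup Z$.

\smallskip
\emph{Step 2. A stable basis.} Call $F$ \emph{free} if $W|_F=L^q(F)$. Call it a \emph{basis} if, in addition, no nonzero element of $W$ vanishes on $F$. By Lemma \ref{closure}, the free sets are closed for the complete metric $\mu(F\triangle F')$. Suppose that $F\subset H$, that $F$ is free, and that no nonzero element of $W$ vanishes on $H$. Exhaustion gives a maximal free set between $F$ and $H$, and it is a basis by Step 1. In particular, bases exist.

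For free $F$, let $\kappa(F)$ be the least constant such that each $c\in L^q(F)$ has an extension in $W$ of norm at most $\kappa(F)\|c\|_q$. It is finite by the open mapping theorem, and lower semicontinuous in $F$ by weak compactness. Baire's theorem, applied to the closure of the set of bases, gives a basis $B$ and constants $\theta\ge1$, $\delta>0$ such that
\begin{equation}\label{stable}
\kappa(F)\le\theta\quad\mbox{if}~\mu(F\triangle B)<\delta,
\end{equation}
for every basis $F$. The same follows for every free $F$, by extending it to a basis inside $F\cup B$. Let $L:L^q(B)\to W$ be the extension operator, so $\|L\|\le\theta$, and put $N=S\setminus B$.

\smallskip
\emph{Step 3. A pointwise formula for $L$.} Suppose that $g_1,\dots,g_k\in L^q(B)$ have disjoint supports $D_i$, and that all the $Lg_i$ are nonzero on a non-null $E\subset N$. Discard those with $\mu(D_i)\ge\delta/2$, at most $2\mu(S)/\delta$ in number, and let $k'$ remain. By Step 1 we can shrink $E$ so that $0<\mu(E)<\delta/2$ and all the sets $(B\setminus D_i)\cup E$ are free. By (\ref{stable}), there are $h_i\in L^q(D_i)$ with $Lh_i=1$ on $E$ and $\|h_i\|_q\le\theta\mu(E)^{1/q}$. Applying $L$ to their sum gives $k'\le\theta^2(k')^{1/q}$. Since $q>1$, the number $k$ is bounded by a constant $k_0$.

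Identify $B$ with a Borel subset of the Cantor space. For almost every $t\in N$, the additive function $D\mapsto(L1_{D\cap B})(t)$ on clopen sets is nonzero on at most $k_0$ members of any disjoint family. At each level, at most $k_0$ cylinders contain a set of nonzero value, and their number is eventually constant. So the function is a combination of at most $k_0$ point masses. Listing them in increasing order gives Borel functions $\alpha_i,\sigma_i$ with
\begin{equation}\label{formula}
Lg(t)=\sum_{i\le k_0}\alpha_i(t)\,g(\sigma_i(t)),\qquad t\in N,
\end{equation}
a representation of the type found by Kwapie\'n \cite{Kwapien}. The formula passes from clopen indicators to bounded Borel $g$ by a monotone class argument. Apply it to indicators of a null set intersected with clopen sets. This shows that $\sigma_i(t)$ avoids that null set for almost every $t$ with $\alpha_i(t)\neq0$. Truncation now gives (\ref{formula}) for all $g\in L^q(B)$.

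Form a bipartite graph by joining $t$ to $\sigma_i(t)$ when $\alpha_i(t)\ne0$. Split $\{\alpha_i\ne0\}$ into countably many sets $E$, for each of which a fixed clopen $D$ contains $\sigma_i(t)$ and no other neighbor of $t$. On $E$ we have $Lg=\alpha_i\,(g\circ\sigma_i)$ for $g\in L^q(D)$. By Step 1 and exhaustion, $E$ splits further into countably many sets on which every bounded function has the form $g\circ\sigma_i$ almost everywhere. Taking an injective function shows that $\sigma_i$ is injective there, off a null set. Its image measure has a density, and we delete the null preimage of the set where the density vanishes. Thus, after deleting a null subset of $N$, the edges are given by countably many partial Borel injections that preserve null sets in both directions.

\smallskip
\emph{Step 4. The components of the graph have bounded size.} For a finitely supported $g$ on $B$, define $Lg$ by (\ref{formula}) on $N$ and by $Lg=g$ on $B$. We claim that almost every component has the following property. If $D\subset B$ and $E\subset N$ are finite subsets of it, $|D|=|E|+1$, the $E\times D$ matrix of (\ref{formula}) has rank $|E|$, and $g$ spans its kernel, then $Lg$ has at most $\theta^q$ nonzero values.

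Suppose not, and put $k=\lfloor\theta^q\rfloor+1$. For a non-null Borel set $X$ of points $x$, the component of $x$ contains such sets $D_x,E_x$ and distinct points $r_1(x),\dots,r_k(x)$ where $Lg_x\ne0$. By countability, we may assume that all points of this configuration are images of $x$ under fixed compositions of the partial injections and their inverses.

For each $x$, only finitely many $x'\neq x$ have a configuration containing a point of the configuration of $x$, or a neighbor of one of its points in $N$. Some member of a fixed countable separating algebra contains $x$ and none of these $x'$. One member serves a non-null set of $x$, and we keep only those. Distinct configurations are now disjoint and joined by no edge. Since $\mu$ is nonatomic, we may shrink $X$ further so that their union has measure less than $\delta$.

Let $\mathbf D$, $\mathbf E$ and $H_i$ be the unions of the $D_x$, $E_x$ and $\{r_i(x)\}$. Normalize the $g_x$ measurably to have supremum norm one, and glue them into $g\in L^q(\mathbf D)$. Then $w=Lg\ne0$ vanishes on $(B\setminus\mathbf D)\cup\mathbf E$. Put
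$$
F_i=(B\setminus\mathbf D)\cup\mathbf E\cup H_i .
$$
To prescribe an element of $W$ on $F_i$, first extend its values on $B\setminus\mathbf D$ by $L$. What remains is one nonsingular square system for each $x$, whose unknowns are the values on $D_x$. Solve it on the sets of $x$ where the solution is bounded by $1,2,\dots$, and apply Lemma \ref{closure}. This shows that $F_i$ is free, and nonsingularity shows that it is a basis. By (\ref{stable}),
$$
\|w\|_q^q\le\theta^q\,\|w1_{H_i}\|_q^q,\qquad i=1,\dots,k.
$$
The $H_i$ are disjoint, so $k\le\theta^q$, a contradiction.

With $E=\emptyset$, the claim bounds the degrees in $B$. The degrees in $N$ are at most $k_0$. For an induced path $s_0,t_1,s_1,\dots,t_m,s_m$ with $s_j\in B$, the matrix is bidiagonal and its kernel vector has $m+1$ nonzero entries, so $m<\theta^q$. Shortest paths are induced, hence the diameters are bounded too.

\smallskip
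\emph{Step 5. The minors.} Enumerate each component by a Borel linear order, and let $Y$ be the set of first elements. The resulting maps $\tau_i$ preserve null sets in both directions, which gives the densities $\rho_i>0$. Put $\tilde w_i=\rho_i^{1/q}(w\circ\tau_i)$. By (\ref{formula}), a function $w\in L^q$ belongs to $W$ exactly when $\tilde w(y)$ lies almost everywhere in the row space of a matrix $A(y)$, whose columns belonging to $B$ form an identity matrix. Therefore $V$ is given by $A(y)\tilde z(y)=0$.

After a finite partition of $Y$, the size of $A$ and the position of the identity are constant. For a set $I$ of columns, let $Y_I$ be the set where the submatrix $A_I(y)$ is square and invertible. By Lemma \ref{closure}, as in Step 4, the set $\{\tau_i(y):y\in Y_I,\ i\in I\}$ is free. Its constant is finite, so $A_I^{-1}A$ is essentially bounded on $Y_I$. This bounds $A$ itself and every $A_I^{-1}$, and so bounds $|\det A_I|$ from below. Since $A$ contains an identity matrix, each nonzero minor is, up to sign, one of these determinants.
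\end{proof}

The remaining norm is the supremum norm. Here the nested structure appears in the unknowns, as it does in (D).

\begin{theorem}\label{sup}
A weak$^*$ closed subspace $U\subset L^\infty$ is the range of a regular nested system if, and only if, there is $\kappa$ such that
$$
\dist_\infty(z,U\cap[\ell,u])\le\kappa\dist_\infty(z,[\ell,u])
$$
for all $z\in U$ and all $\ell,u\in L^\infty$ with $U\cap[\ell,u]\neq\emptyset$.
\end{theorem}

\begin{proof}
Let $U$ be such a range. By translation and scaling, we may take $z=0$ and $\dist_\infty(0,[\ell,u])=1$, so that $\ell\le1$ and $u\ge-1$. If $w\in U\cap[\ell,u]$, then $\clip w\in[\ell,u]$. Lemma \ref{trunc} gives an element of $U\cap[\ell,u]$ with norm bounded independently of the data.

Conversely, let $w\in U$. The order interval between $\clip(kw)$ and $kw$ meets $U$ and has distance at most $1$ from $0$. So it contains some $w_k\in U$ of norm at most $\kappa+1$. A weak$^*$ cluster point of the $w_k$ satisfies (\ref{margin}) with constant $\kappa+1$, and Proposition \ref{structure} applies.
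\end{proof}

If $S$ is a space of scenarios, then $\ell\le\sum_ja_j(y_j\circ\pi_j)\le u$ is a multistage stochastic constraint, with decision $y_j$ based on the information $\pi_j$. Thus an error bound in the supremum norm forces a representation with finitely many stages and increasing information.

\section{Conclusions}

We have described all linear equations on a standard nonatomic measure space which, together with arbitrary pointwise bounds, have multipliers and error bounds like those of a finite linear program. They are nested conditional moment equations for the $L^1$-norm, pointwise equations for $1<p<\infty$, and multistage systems for the supremum norm. In each case, determinants that vanish or stay away from zero are necessary as well as sufficient.

One question is left open. For bounded costs, (LCQ) is strictly weaker than (ULCQ), by Example \ref{nonuniform}. That example is still nested and violates only the condition on minors. We do not know whether (LCQ) alone forces a nested form of finite depth.

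\end{document}
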